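\documentclass[a4paper,12pt,notitlepage]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\uge}{\sqsupseteq}

\title{Deciding whether Blackwell meets and joins exist is coNP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On three or more states the Blackwell order is not a lattice. We study the problem of deciding whether given finite channels have a meet or a join. For a list of channels, existence of a meet is coNP-complete already on three states. For two channels, with the number of states part of the input, existence of a meet is coNP-complete and stays hard if a small constant deficiency is tolerated, while existence of a join is coNP-hard even if the two matrices differ in only four entries. Nevertheless, the meet of a list and the join of a pair can be computed in polynomial time whenever they exist.
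\end{abstract}

\section{Introduction}

By Blackwell's theorem of 1953, one channel is at least as useful as another in every decision problem precisely when the second arises from the first by post-processing~\cite{Blackwell}. The resulting order is a lattice when there are two states. Bertschinger and Rauh~\cite{BR} showed that this fails on three or more states; see~\cite{MS} for the corresponding fact about the convex order.

A counterexample does not tell us which channels have a greatest lower bound or a least upper bound. This is what one needs to know in order to describe by a single channel the information that several sources share, or the information that they carry together. Lacking such a channel, information decompositions optimize mutual information over all common lower bounds~\cite{Kolchinsky} or over all couplings~\cite{BROJA}. Likewise, an agent who does not know how two sources are correlated faces one worst case, valid for all decision problems, exactly when a least upper bound exists; compare~\cite{OIL}. We show that both existence questions are computationally hard.

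All sets of states and outputs are finite. A \emph{channel} $\kappa\in K(\Xcal;\Ycal)$ is a row stochastic matrix with entries $\kappa(x;y)$, rows $\kappa(x)$ and columns $\kappa_y$. We write $\kappa\uge\mu$, and say that $\kappa$ \emph{dominates} $\mu$, if $\mu=\kappa T$ for a stochastic matrix~$T$. Channels that dominate each other are \emph{equivalent}. Le~Cam's \emph{deficiency}~\cite{LeCam} is
\[
  \delta(\kappa,\mu)=\min_T\max_x d_{\mathrm{TV}}\big((\kappa T)(x),\mu(x)\big),
\]
where $d_{\mathrm{TV}}$ is the largest difference between the probabilities of an event.

\begin{defn}
Let $\kappa^1,\dots,\kappa^m$ be channels with the same states. A \emph{meet} is a common lower bound that dominates all common lower bounds. A \emph{join} is a common upper bound that is dominated by all common upper bounds. For $\eta\ge0$, an \emph{$\eta$-meet} is a channel $\omega$ with $\delta(\kappa^i,\omega)\le\eta$ for all $i$ and $\delta(\omega,\lambda)\le\eta$ for every common lower bound~$\lambda$.
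\end{defn}

Thus a $0$-meet is a meet. In the following theorem, channels are given as rational matrices.

\begin{thm}\label{thm:main}$ $
\begin{enumerate}
\item For every fixed $|\Xcal|\ge3$, it is coNP-complete to decide whether a list of channels has a meet. This holds even if all entries are positive.
\item With $|\Xcal|$ part of the input, it is coNP-complete to decide whether two channels have a meet, even if one of them is deterministic. Moreover, there is an absolute constant $\eta>0$ such that it is NP-hard to distinguish such pairs without an $\eta$-meet from such pairs with a meet.
\item With $|\Xcal|$ part of the input, it is coNP-hard to decide whether two channels have a join. This holds even if the two matrices have the same size and the same zeros, differ in only four entries, and have all entries in $\frac1{16}\mathbb Z$.
\item There are polynomial time algorithms that return the meet of a list of channels, and the join of two channels, whenever it exists.
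\end{enumerate}
\end{thm}

Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, no necessary and sufficient condition for the existence of a meet or a join has certificates that can be checked in polynomial time. The threshold in~1) is exact, since meets always exist on two states. The obstruction used in~\cite{BR} is that an intersection of zonotopes need not be a zonotope. This obstruction is absent from all instances that we construct for~1). For the instances constructed for~2) it is decisive, and so it is itself hard to detect. We do not determine whether the join problem belongs to coNP, nor the complexity of either problem when the number of channels and the number of states are both fixed.

Section~\ref{sec:cert} proves membership in coNP and statement~4). The hardness claims in 1), 2) and~3) are proved in Sections~\ref{sec:three}, \ref{sec:meet} and~\ref{sec:join}, by three independent reductions.

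We know of no earlier result on the complexity of these existence problems. The closest results are hardness theorems for containment and intersection of polytopes~\cite{FO,Tiwary} and for containment of zonotopes~\cite{KA}. They do not transfer directly, because $\uge$ itself is decided by a linear program, and because a reduction has to produce instances in which one channel is extremal for all decision problems at once. The known ideas that enter our constructions are credited where they are used.

\section{Certificates and candidates}\label{sec:cert}

The \emph{zonotope} of $\kappa\in K(\Xcal;\Ycal)$ is $Z_\kappa=\{\kappa a:a\in[0,1]^\Ycal\}$. After zero columns are deleted and proportional columns are merged, the columns of $\kappa$ are the edge vectors of~$Z_\kappa$. We need the following facts.

\begin{lemma}[{\cite[Lemmas 7, 8 and 10]{BR}}]\label{lem:BR}
If $\kappa\uge\mu$, then $Z_\kappa\supseteq Z_\mu$. If $Z_\kappa=Z_\mu$, then $\kappa$ and $\mu$ are equivalent. If $v\in Z_\kappa$, then $\kappa\uge(v,\ones-v)$. Hence a meet of $\kappa^1,\dots,\kappa^m$ has the zonotope $\bigcap_iZ_{\kappa^i}$.
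\end{lemma}

A \emph{coupling} of $\kappa\in K(\Xcal;\Ycal)$ and $\mu\in K(\Xcal;\Zcal)$ is a channel $q\in K(\Xcal;\Ycal\times\Zcal)$ with marginals $\kappa$ and~$\mu$. Every coupling is a common upper bound. Every common upper bound dominates a coupling, obtained by applying the two post-processings independently to its output. So only couplings need to be considered, as in~\cite{BROJA,OIL}.

\begin{prop}\label{prop:conp}
Existence of a meet of $\kappa^i\in K(\Xcal;\Ycal_i)$, $i=1,\dots,m$, is in coNP. If a meet exists, then it is equivalent to a channel with at most $D=\sum_i|\Ycal_i|$ outputs.
\end{prop}

\begin{proof}
We use a polyhedral description similar to the one in~\cite{Kolchinsky}. Let $C$ be the cone of tuples $(a_1,\dots,a_m)$ with $a_i\in\Rb_{\ge0}^{\Ycal_i}$ and $\kappa^1a_1=\dots=\kappa^ma_m$. Its extreme rays have generators $a^l$ of polynomial bit size. Let $\Pi$ be the polytope of all $w\ge0$ with $\sum_lw_la^l=\ones$. For $w\in\Pi$, the channel $\omega_w$ with columns $w_l\kappa^1a^l_1$ is a common lower bound. Conversely, let $\lambda=\kappa^iT^i$ for all~$i$. Corresponding columns of the $T^i$ form elements of $C$ with sum~$\ones$. Decomposing them into extreme rays shows that $\omega_w\uge\lambda$ for some $w\in\Pi$. If $w$ is a vertex of~$\Pi$, then $\omega_w$ has at most $D$ non-zero columns, each of polynomial bit size.

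Let $\Phi(\lambda)$ be the sum of the Euclidean norms of the columns of~$\lambda$. If $\omega\uge\lambda$, then $\Phi(\omega)\ge\Phi(\lambda)$. In case of equality only proportional vectors are added, and so $Z_\omega=Z_\lambda$. Since $\Phi(\omega_w)$ is linear in~$w$, the maximum of $\Phi$ over all common lower bounds is attained by a channel $\nu$ that belongs to a vertex of~$\Pi$. Every common lower bound that dominates $\nu$ is equivalent to~$\nu$. This proves the second claim.

The set $\{w:\nu\uge\omega_w\}$ is convex. Hence, if there is no meet, then $\nu$ fails to dominate the channel $\lambda$ of some vertex, and no common lower bound dominates both $\nu$ and~$\lambda$. Conversely, two common lower bounds with this property exclude a meet. The property says that no coupling of $\nu$ and $\lambda$ is a common lower bound, and this is checked by linear programming.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, statement 4)]
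Let $\nu$ be the meet or the join, with non-zero and pairwise non-proportional columns. A meet has at most $D$ columns. A join is equivalent to a coupling and has at most $|\Ycal||\Zcal|$ columns. The support function $h(u)=\sum_s\langle u,\nu_s\rangle_+$ of $Z_\nu$ equals
\[
  \max\Big\{\langle u,v\rangle:v\in\bigcap_iZ_{\kappa^i}\Big\}
  \qquad\text{or}\qquad
  \min_{q\text{ coupling}}\ \sum_{y,z}\langle u,q_{yz}\rangle_+,
\]
respectively. Both are values of linear programs. In the first, $u$ enters only the objective. In the second, take $|u_x|\,q(x;y,z)$ as variables; then on each open orthant $u$ enters only the right hand side. So the gradients of the linear pieces of $h$ come from basic primal or dual solutions and have polynomial bit size. These gradients are the vertices of~$Z_\nu$, and the columns of $\nu$ are differences of vertices. Thus we know a polynomial bound on the bit size of~$\nu$.

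We can therefore choose $M$ of polynomial bit size such that, for $u=(1,M,\dots,M^{|\Xcal|-1})$, the numbers $t_s=\langle u,\nu_s\rangle/\langle\ones,\nu_s\rangle$ are distinct. They are the breakpoints of the convex function $t\mapsto h(u-t\ones)$. By the bound on the bit size, one-sided derivatives of $h$ at rational points equal difference quotients with steps of polynomial bit size. Bisection on the slope now yields a point $t$ in each interval of linearity. The gradient of $h$ at $u-t\ones$ is $\sum_{t_s>t}\nu_s$, and differences of consecutive gradients are the columns of~$\nu$. On other inputs, the algorithm is stopped when it exceeds its time bound.
\end{proof}

\section[Three states]{The case $|\Xcal|=3$.}\label{sec:three}

We identify a channel on three states with the distribution of the posterior under the uniform prior. This is a finitely supported probability measure on a triangle, with barycenter at the center, and every such measure occurs. Write $\kappa[f]$ for the integral of~$f$. By Blackwell's theorem, $\kappa\uge\mu$ if and only if $\kappa[f]\ge\mu[f]$ for all convex~$f$. Finitely many such measures in the plane with a common barycenter can be moved into the interior of the triangle by an affine bijection that sends the barycenter to the center. This yields channels with positive entries, and so we may work in~$\Rb^2$.

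Let $A_1,\dots,A_m\subseteq\{1,\dots,N\}$ be non-empty, and let $\tau$ be the least size of a set that meets all of them.

\begin{prop}\label{prop:three}
Assume $\tau\ge3$, and let $1\le r\le N$. One can construct in polynomial time positive channels $\kappa^1,\dots,\kappa^m$ on three states and a common lower bound $\nu$ with $Z_\nu=\bigcap_iZ_{\kappa^i}$ such that:
\begin{enumerate}
\item If $\tau>144r$, then $\nu$ is a meet.
\item If $\tau\le r$, then there is no meet.
\end{enumerate}
\end{prop}

Let $p=2N+1$ and $P=[0,rp]\times[-1,2]$. The rectangle $P$ is the convex hull of $S=S_0\cup S_1$, where
\[
  S_0=\{0,1,\dots,rp\}\times\{0\},\qquad S_1=\{0,p,\dots,rp\}\times\{-1,1,2\}.
\]
Note that $|S_1|\le6r$. We call $[0,rp]\times\{0\}$ the \emph{axis}. For an integer $0<t<rp$, let $\Delta_tf=f(t-1,0)-2f(t,0)+f(t+1,0)$. Let $\nu$ be the uniform distribution on~$S$, and define $\kappa^i$ by
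\[
  \kappa^i[f]=\nu[f]+\frac1{3|S|}\sum_{j=0}^{r-1}\sum_{e\in A_i}\Delta_{jp+e}f .
\]
Then $\kappa^i$ is a probability measure with support $S$, and $\kappa^i\uge\nu$. A convex function $f$ is \emph{$i$-tight} if $\kappa^i[f]=\nu[f]$. A breakpoint of $f$ along the axis contributes to at most two of the numbers~$\Delta_tf$. Therefore:
\begin{equation}\label{eq:tight}
  \parbox{0.82\textwidth}{A convex piecewise affine function with fewer than $\tau/2$ breakpoints along the axis is $i$-tight for some~$i$.}
\end{equation}

The \emph{envelope} of $h:S\to\Rb$ is the convex function $\hat h(v)=\min a[h]$ on $P$, where $a$ runs over the probability measures on $S$ with barycenter~$v$. The \emph{cells} of an envelope are the maximal polygons on which it is affine. Their vertices lie in~$S$, and any two cells intersect in a common face. Conversely, if a convex function is affine on polygons that cover $P$ and have their vertices in~$S$, then it is an envelope. A non-affine envelope $g$ is \emph{rigid} if every continuous function that is affine on the cells of $g$ is a multiple of $g$ plus an affine function.

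The proof of Proposition~\ref{prop:three} rests on two lemmas. The first is a standard fact about the secondary fan~\cite{GKZ}.

\begin{lemma}\label{lem:rays}
Every envelope $f$ is a sum of rigid envelopes and an affine function.
\end{lemma}

\begin{proof}
Consider the continuous functions that are affine on the cells of~$f$. Such a function is convex if and only if the jumps of its normal derivative across all interior edges are non-negative. It is affine if and only if they vanish. Modulo affine functions, the convex ones thus form a pointed polyhedral cone, and $f$ is a sum of generators $g$ of extreme rays. Each $g$ is an envelope. If $\psi$ is continuous and affine on the cells of~$g$, then its jumps vanish wherever those of $g$ do. So $g\pm\varepsilon\psi$ lies in the cone for small~$\varepsilon$, and $\psi$ is a multiple of $g$ modulo affine functions.
\end{proof}

\begin{lemma}\label{lem:count}
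A rigid envelope $g$ has at most $72r$ breakpoints along the axis.
\end{lemma}

\begin{proof}
Call a cell \emph{big} if it contains at least two points of~$S_1$. In each big cell, choose a segment between two points of $S_1$ that contains no further point of~$S_1$. If the relative interiors of two chosen segments meet, then both segments lie in a common edge of their cells, and so they coincide. The segments therefore form a plane graph on~$S_1$, which has at most $3|S_1|$ edges. Each segment is chosen at most twice. Hence there are at most $36r$ big cells, and each of them contains at most two breakpoints.

Suppose that there are more than $72r$ breakpoints. Then some breakpoint $v$ lies in no big cell. Each cell that contains $v$ has only one vertex off the axis, and so it is a triangle with its base on the axis. Since $g$ is affine on the base, $v$ is an endpoint of it. Thus $v$ is a common vertex of exactly four triangular cells, which surround it. Let $\psi$ be affine on each of them, equal to $1$ at~$v$, and zero on the sides opposite to $v$ and on all other cells. Then $\psi$ is continuous and not affine. By rigidity, $g$ has the same breakpoints along the axis as~$\psi$. There are at most three of these, a contradiction.
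\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
The values of the support function of $Z_\kappa$ are the integrals $\kappa[\ell_+]$ with $\ell$ affine. Since $\tau\ge3$, each $\ell_+$ is $i$-tight for some $i$ by~\eqref{eq:tight}. Hence $\bigcap_iZ_{\kappa^i}=Z_\nu$. By Lemma~\ref{lem:BR}, a meet can only be $\nu$, up to equivalence.

1) Let $\lambda$ be a common lower bound; it is supported in~$P$. Let $f$ be convex. The envelope of $f|_S$ equals $f$ on $S$ and is at least $f$ on~$P$. By Lemma~\ref{lem:rays}, it is the sum of an affine function and rigid envelopes~$g$. By Lemma~\ref{lem:count} and~\eqref{eq:tight}, each $g$ is $i$-tight for some~$i$, so that $\lambda[g]\le\kappa^i[g]=\nu[g]$. Summing gives $\lambda[f]\le\nu[f]$. Thus $\nu\uge\lambda$.

2) Choose $e_0,\dots,e_{r-1}\in\{1,\dots,N\}$ such that every $A_i$ contains one of them. Put
\[
  b_j=(jp,1),\qquad v_j=(jp+e_j,0).
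\]
Draw the polygonal line $b_0,v_0,b_1,v_1,\dots,v_{r-1},b_r$. Join each $v_j$ to $(jp,-1)$, and join $b_j$ to $(jp,2)$ for $0<j<r$. The result is a plane tree with its leaves on the boundary of~$P$. Its other vertices have degree three, and at each of them the three edge directions have a positive linear dependence. This is clear at~$b_j$. At $v_j$, with $e=e_j$, it reads
\[
  (p-2e)\,(-e,1)+2e\,(p-e,1)+p\,(-e,-1)=0 .
\]
So the tree divides $P$ into convex polygons with vertices in~$S$.

A continuous function that is affine on these polygons is determined, up to an affine function, by the jumps of its normal derivative across the edges. The only constraint on the jumps is that, at each interior vertex, the unit edge directions weighted by the jumps sum to zero. On our tree the solutions are the multiples of one positive solution. This gives a rigid envelope~$f$; the rigidity of trivalent subdivisions is the idea behind Johansen's extremal convex functions~\cite{Johansen}. At $v_j$, the axis passes between the two polygons adjacent to the edge from $v_j$ to $(jp,-1)$. Hence $\Delta_{jp+e_j}f>0$, and $f$ is not $i$-tight for any~$i$.

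Suppose that $\nu$ is a meet. Let $Q$ be the polytope of $m$-tuples of probability measures on $S$ with a common barycenter. Denote its vertices by $(a_1^l,\dots,a_m^l)$ and their barycenters by~$z_l$. Consider the linear program
\[
  \text{maximize }\sum_lw_lf(z_l)\quad\text{subject to}\quad w\ge0,\quad\sum_lw_la_i^l=\kappa^i\text{ for all }i .
\]
It is feasible. For each feasible $w$, the measure with masses $w_l$ at $z_l$ is a common lower bound, so the value is at most $\nu[f]$. By duality, there are $h_i:S\to\Rb$ with $\sum_i\kappa^i[h_i]\le\nu[f]$ and $\sum_ia_i^l[h_i]\ge f(z_l)$ for all~$l$. Since $f$ is convex, the last inequality extends to all of~$Q$, which means that $\sum_i\hat h_i\ge f$ on~$P$. Therefore
\[
  \nu[f]\ge\sum_i\kappa^i[\hat h_i]\ge\sum_i\nu[\hat h_i]\ge\nu[f].
\]
So each $\hat h_i$ is $i$-tight, and $\sum_i\hat h_i=f$ on~$S$. By convexity, $\sum_i\hat h_i\le f$ on every cell of~$f$, and thus equality holds on~$P$. It follows that each $\hat h_i$ is affine on the cells of~$f$. By rigidity, $\hat h_i$ is $c_if$ plus an affine function, with $\sum_ic_i=1$. For an index with $c_i\ne0$, the function $f$ is $i$-tight, a contradiction.
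\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, statement 1)]
By the inapproximability of set cover~\cite{BGLR}, for every constant $\gamma\ge1$ it is NP-hard to distinguish $\tau\le r$ from $\tau>\gamma r$. Take $\gamma=576$, add three new elements together with their singletons, and replace $r$ by $r+3$. Then $\tau\ge3$, and the gap is still~$144$. Propositions~\ref{prop:three} and~\ref{prop:conp} give the claim for three states. For more states, repeat a row: all lower bounds repeat it as well, and their order is unchanged.
\end{proof}

\section{Meets of two channels}\label{sec:meet}

Let $G=(V,E)$ be a graph on $k$ vertices with a given perfect matching~$M$, and let $\alpha k$ be the largest size of an independent set.

\begin{prop}\label{prop:meet}
Let $\theta\in[1/k,1]$ be rational. One can construct in polynomial time a channel $\kappa$ and a deterministic channel $\mu$ such that:
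\begin{enumerate}
\item If $\alpha\le\theta$, then $\kappa$ and $\mu$ have a meet.
\item If $0\le\eta<(\alpha-\theta)/34$, then $\kappa$ and $\mu$ have no $\eta$-meet.
\item If $\alpha>\theta$, then $Z_\kappa\cap Z_\mu$ is not a zonotope.
\end{enumerate}
\end{prop}

There are \emph{base states} $0$ and $j\in V$, and pairs of \emph{twin states} $e^\pm$ for $e\in E$ and $j^\pm$ for $j\in V$. The channel $\mu$ reveals the state, except that it does not distinguish twins. So $\mu$ dominates a channel if and only if that channel has equal rows on twins. A similar constraint appears in parity-oblivious communication~\cite{Spekkens}.

The outputs of $\kappa$ are $o$, the symbols $s_j,p_j,t_j$ for $j\in V$, and $b_e$ for $e\in E$. We write distributions as formal convex combinations and put $\bar b=\frac2k\sum_{e\in M}b_e$. For $j\in V$ and $e=\{i,j\}\in E$, let
\begin{align*}
  \kappa(0)&=\frac{\theta o+\bar b}{1+\theta}, & \kappa(j)&=s_j,\\
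  \kappa(e^+)&=\frac{s_i+s_j}2, & \kappa(e^-)&=\frac{2b_e+p_i+p_j}4,\\
  \kappa(j^+)&=\frac{\theta o+2\theta s_j+\bar b}{1+3\theta}, & \kappa(j^-)&=\frac{2\theta t_j+\theta p_j+\bar b}{1+3\theta}.
\end{align*}
Call a vector $a\in\Rb^\Ycal$ \emph{balanced} if $\kappa a$ has equal entries on twins. With $c_j=2a(s_j)-a(p_j)$, this means that
\begin{equation}\label{eq:bal}
  2a(b_e)=c_i+c_j,\qquad 2a(t_j)=a(o)+c_j
\end{equation}
for all edges and vertices. Thus the numbers $a(o)$, $c_j$, $a(p_j)$ are linear coordinates on the space of balanced vectors, and
\begin{equation}\label{eq:base}
  (\kappa a)(0)=\frac{\theta a(o)+\frac1k\sum_jc_j}{1+\theta},\qquad(\kappa a)(j)=\frac{c_j+a(p_j)}2 .
\end{equation}
The common lower bounds are the channels $\kappa T$ in which all columns of $T$ are balanced. Their twin rows are fixed convex combinations of their base rows. Hence it suffices to compare them on the base states.

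The $2k+1$ balanced vectors with one coordinate equal to $1$ and all others $0$ are non-negative and sum to~$\ones$. They define a common lower bound $\nu$ with outputs $\bot_0$ and $j,\bot_j$ for $j\in V$. In state~$0$, it outputs $\bot_0$ with probability $\theta/(1+\theta)$ and a uniformly random vertex otherwise. In state $j$, it outputs $j$ or $\bot_j$ with equal probability.

\begin{proof}[Proof of Proposition~\ref{prop:meet}]
1) Let $\lambda=\kappa T$ be a common lower bound, and let $a^w$ be the column of $T$ for the output~$w$, with coordinates $c_j^w$ as above. Since $\sum_wc_j^w=1$, there are numbers $0\le d_j^w\le(c_j^w)_+$ with $\sum_wd_j^w=1$. Send the output $j$ of $\nu$ to $w$ with probability~$d_j^w$.

In state $j$, this gives $w$ the mass $d_j^w/2\le a^w(s_j)=\lambda(j;w)$. By~\eqref{eq:bal}, the vertices with $c_j^w<0$ form an independent set, and each of them satisfies $-c_j^w\le a^w(o)$. Since $\alpha\le\theta$,
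\[
  \frac1k\sum_jd_j^w\le\frac1k\sum_j(c_j^w)_+\le\frac1k\sum_jc_j^w+\theta a^w(o).
\]
By~\eqref{eq:base}, the mass given to $w$ in state $0$ is thus at most $\lambda(0;w)$. Each of the outputs $\bot_0,\bot_j$ occurs in a single base state, and so it can be used to supply all missing mass in that state. Hence $\nu\uge\lambda$.

2) Let $I$ be an independent set of size $\alpha k$. Let $a^I$ be the balanced vector with $c_j=2$ for $j\in I$ and all other coordinates zero. By~\eqref{eq:bal} and independence, all its entries are $0$ or~$1$. So there is a common lower bound $\lambda$ with outputs $0,1$ and $\lambda_1=\kappa a^I$. It outputs $1$ with probability $2\alpha/(1+\theta)$ in state~$0$, with probability $1$ in the states $j\in I$, and never in the states $j\in V\setminus I$.

Let $\omega$ be an $\eta$-meet. Process its output into a pair $(U,W)$ such that, in every state, $U$ is within $\eta$ of $\nu$ and $W$ is within $\eta$ of~$\lambda$. Let $v(x)$ be the probability in state $x$ of the event
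\[
  \{U=\bot_0\}\cup\{U\in V\setminus I,\ W=1\}.
\]
Then $v(j)\le2\eta$ for all $j\in V$, and
\[
  v(0)\ge\frac{\theta+1-\alpha}{1+\theta}-\Big(1-\frac{2\alpha}{1+\theta}\Big)-2\eta=\frac\alpha{1+\theta}-2\eta .
\]
Since $\delta(\mu,\omega)\le\eta$, the values of $v$ on twins differ by at most $2\eta$. Since $\delta(\kappa,\omega)\le\eta$, there is $a\in[0,1]^\Ycal$ with $\|\kappa a-v\|_\infty\le\eta$. We obtain successively $a(s_j)\le3\eta$, $v(e^+)\le4\eta$, $v(e^-)\le6\eta$ and $a(b_e)\le14\eta$. Hence $v(0)\le\theta/(1+\theta)+15\eta$. The two bounds on $v(0)$ give $\alpha-\theta\le17(1+\theta)\eta\le34\eta$.

3) A zonotope in $[0,1]^\Xcal$ that contains $0$ and $\ones$ is the zonotope of a channel. So suppose that $Z_\kappa\cap Z_\mu=Z_\omega$. The vector $\nu_j+\nu_{\bot_j}\in Z_\omega$ is $1$ at $j$ and $0$ on $V\setminus\{j\}$. Hence every column of $\omega$ is positive on at most one vertex. In state~$0$, let $m_j$ be the total mass of the columns that are positive on~$j$, and let $m_0$ be the mass of the columns that vanish on~$V$. From $\nu_{\bot_0}\in Z_\omega$ we get $(1+\theta)m_0\ge\theta$.

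The sum of the columns that vanish on $V\setminus\{j\}$ equals $\kappa a$ for a balanced $a\in[0,1]^\Ycal$. Here $c_i\le0$ for $i\ne j$, and $c_j\le2-a(o)$ by~\eqref{eq:bal}. Since $\theta\ge1/k$, equation~\eqref{eq:base} gives $(1+\theta)(m_0+m_j)\le\theta+1/k$. In particular, $(1+\theta)m_j\le1/k$. Finally, $\kappa a^I\in Z_\omega$ vanishes on $V\setminus I$, and so
\[
  2\alpha\le(1+\theta)\Big(m_0+\sum_{j\in I}m_j\Big)\le\theta+\alpha .
\]
This contradicts $\alpha>\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, statement 2)]
By the PCP theorem~\cite{ALMSS,Hastad}, there are rational constants $0<\theta<\theta'<1$ such that it is NP-hard to distinguish graphs with $\alpha\ge\theta'$ from graphs with $\alpha\le\theta$. Replace every vertex by two adjacent copies, and every edge by all four edges between the copies. This creates a perfect matching and halves $\alpha$, so we halve both constants. Graphs with $k<1/\theta$ can be solved directly. Now apply Proposition~\ref{prop:meet} with $\eta=(\theta'-\theta)/35$, and Proposition~\ref{prop:conp}.
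\end{proof}

\begin{rem}
By Lemma~\ref{lem:BR} and statements 1) and~3) of Proposition~\ref{prop:meet}, it is also coNP-hard to decide whether $Z_\kappa\cap Z_\mu$ is a zonotope. By the argument in~\cite[Theorem~19]{BR}, this is the question of whether two channels have a meet in the zonotope order.
\end{rem}

\section{Joins of two channels}\label{sec:join}

Statement 3) of Theorem~\ref{thm:main} follows from the next proposition.

\begin{prop}\label{prop:join}
From a formula in 3-CNF one can construct in polynomial time two channels, of the form stated in Theorem~\ref{thm:main}, that have a join if and only if the formula is unsatisfiable.
\end{prop}

We encode satisfying assignments as paths that avoid forbidden pairs, following Gabow, Maheshwari and Osterweil~\cite{GMO}. The main task is to enforce the forbidden pairs against arbitrary couplings.

A \emph{gadget} is a graph with some pairwise disjoint edges called \emph{ports}. Each port is an in-port or an out-port and has a \emph{forward} direction. We use two kinds of gadgets.
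\begin{itemize}
\item A \emph{junction} is a directed path of odd length. Its odd-numbered edges are ports, and the in-ports come before the out-ports. The forward direction of every edge is the direction of the path.
\item A \emph{wheel} has nodes $c$ and $m_i,t_i$ for $i\in\mathbb Z/4$, and edges $cm_i$, $m_it_i$, $t_im_{i+1}$. Port $i$ is the edge $t_im_{i+1}$. Ports $0,1$ are in-ports, with forward direction $m_{i+1}\to t_i$. Ports $2,3$ are out-ports, with forward direction $t_i\to m_{i+1}$. For $i=0,1$, \emph{track $i$} is the directed path
\[
  m_{i+1},\ t_i,\ m_i,\ c,\ m_{i+2},\ t_{i+2},\ m_{i+3}.
\]
\end{itemize}
A \emph{wire} from an out-port $u\to v$ to an in-port $u'\to v'$ of another gadget is the path $u,v,u',v'$, where $vu'$ is a new edge.

Let the formula have $n\ge1$ clauses. Take junctions $J_0,\dots,J_n$ with three in-ports and three out-ports each, except that $J_0$ has no in-ports and $J_n$ has no out-ports. Take one wheel for every pair of contradictory occurrences of literals, and assign its two tracks to these two occurrences. All gadgets are disjoint. For each occurrence in clause~$l$, lay a \emph{line} of wires from an out-port of $J_{l-1}$, through all tracks assigned to that occurrence, to an in-port of~$J_l$. Every port belongs to exactly one wire. Let $s_0$ be the first node of $J_0$ and $s_*$ the last node of~$J_n$.

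The states are the following subgraphs of the resulting graph: the gadgets, the wires, the single edges that are not ports, and the single nodes. Each state has at most $12$ nodes, and
\begin{equation}\label{eq:inc}
  \parbox{0.82\textwidth}{every edge lies in exactly two states, and these have no further node in common; two distinct non-adjacent nodes lie in at most one common state.}
\end{equation}
Define a channel $\nu$ whose outputs are the nodes and one symbol $\bot_x$ for each state~$x$. In state~$x$, each node of $x$ has probability $1/16$, and $\bot_x$ has the remaining probability, which is at least $1/4$. To obtain $\kappa$ from~$\nu$, move the mass $1/16$ from $\bot_{J_0}$ to $s_0$ in state~$J_0$. To obtain $\mu$ from~$\nu$, move the mass $1/16$ from $\bot_{J_n}$ to $s_*$ in state~$J_n$. These two channels have the required form, and $\nu$ dominates both.

\begin{lemma}\label{lem:cand}
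The channels $\kappa$ and $\mu$ have a join if and only if every coupling dominates~$\nu$.
\end{lemma}

\begin{proof}
If every coupling dominates~$\nu$, then $\nu$ is a join. Conversely, let $\omega$ be a join. Process the output of $\nu$ into an output of~$\omega$, and this into a pair $(y,z)$ with marginals $\kappa$ and~$\mu$. A node $s$ occurs in the state~$\{s\}$, and so it can only be sent to $(s,s)$. Given this, $\bot_x$ must be sent to $y=\bot_x$ if $x\ne J_0$, and to $z=\bot_x$ if $x\ne J_n$. Hence $(y,z)$ determines the output of~$\nu$, and $\omega\uge\nu$.
\end{proof}

\begin{lemma}\label{lem:sat}
If the formula is satisfiable, then some coupling does not dominate~$\nu$.
\end{lemma}

\begin{proof}
Choose a true literal in each clause and follow the corresponding lines from $s_0$ to~$s_*$. No wheel is visited twice. We obtain directed paths $P_0,\dots,P_L$ in distinct states, alternately gadgets and wires, such that the last arc of each path is the first arc of the next. Call their arcs \emph{used}. In the state of $P_l$, the used arcs are exactly those of~$P_l$. In any other state there are at most two used arcs, and they are disjoint.

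Define a coupling $q$ in state $x$ as follows. Put the mass $1/16$ on each used arc $(s,t)$ of~$x$. Put $1/16$ on $(s,s)$ if $s$ is a node of $x$ that lies on no used arc of~$x$, and also if $(x,s)$ is $(J_0,s_0)$ or $(J_n,s_*)$. In each of the two marginals, a mass of at most $2/16$ on nodes is left over. Pair it with $\bot_x$ in the other marginal, and put the rest on $(\bot_x,\bot_x)$.

Suppose that $\nu=qT$. The output $(s,s)$ occurs in the state $\{s\}$ and must be sent to~$s$. A used arc occurs in both states of its edge, so by~\eqref{eq:inc} it can only be sent to its endpoints. In state $J_0$, the output $(s_0,s_0)$ already supplies the whole mass $1/16$ of~$s_0$. Hence the first arc of $P_0$ is sent entirely to its head. It supplies the whole mass of that node, so the next arc is sent to its head as well. This continues along $P_0$ and, through the shared arcs, along $P_1,\dots,P_L$. In state $J_n$, the node $s_*$ then receives $1/16$ from the last arc and $1/16$ from $(s_*,s_*)$. This is a contradiction.
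\end{proof}

For the converse we treat a coupling as a family of flows. A \emph{flow} on a graph is an antisymmetric function $f$ on its arcs, and $\partial f(s)=\sum_tf(t,s)$ is its excess at~$s$. Every flow is a positive combination of directed simple cycles and simple paths that use only arcs with $f>0$, such that the paths ending at $s$ have total weight $(\partial f(s))_+$; see~\cite[Section~3.5]{AMO}.

\begin{lemma}\label{lem:wheel}
Every flow on a wheel has such a decomposition, together with at most one \emph{open} track, with the following property. Suppose that a path or cycle of the decomposition traverses an in-port $i$ forward, and afterwards an arc $t_j\to m_{j+1}$. Then $j=i+2$, and track $i$ is open.
\end{lemma}

\begin{proof}
First subtract directed cycles around the four faces $c,m_i,t_i,m_{i+1}$ for as long as possible. Then decompose the remaining flow~$f'$. Call a track open if $f'$ is positive on all its arcs. The two tracks together contain the directed face $m_2,t_1,m_1,c$, so at most one of them is open.

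A face contains only one port, so a path or cycle as in the statement comes from~$f'$. Consider its part between the two arcs, including both. It begins with $m_{i+1},t_i,m_i$ and ends with $m_j,t_j,m_{j+1}$. Its nodes are distinct, except possibly for the first and the last. The case $j=i$ would use an edge in both directions, $j=i+1$ would repeat $m_{i+1}$, and $j=i-1$ would repeat~$m_i$. So $j=i+2$. Between $m_i$ and $m_{i+2}$ the part avoids $m_{i+1}$ and $m_{i+3}$, and therefore it is track~$i$.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $a,a',b,b'\ge0$ and $\varphi,\psi\in[0,1]$. Assume that $\varphi=\psi$ if $(a-a')(b-b')>0$. Then there are $\rho,\rho'\in[0,1]$ with
\[
  \rho a-\rho'a'=\varphi\,(a-a'),\qquad\rho b-\rho'b'=\psi\,(b-b').
\]
\end{lemma}

\begin{proof}
If $\varphi=\psi$ or $b=b'$, take $\rho=\rho'=\varphi$. If $a=a'$, take $\rho=\rho'=\psi$. In the remaining case we may assume that $a>a'$ and $b<b'$. The set of attainable pairs $(\varphi,\psi)$ is convex and contains $(0,0)$ and $(1,1)$. The choice
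\[
  \rho=\frac{b'(a-a')}{ab'-a'b},\qquad\rho'=\frac{b(a-a')}{ab'-a'b}
\]
satisfies $0\le\rho'\le\rho\le1$ and attains $(1,0)$. Then $1-\rho$ and $1-\rho'$ attain $(0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:join}]
By Lemmas~\ref{lem:cand} and~\ref{lem:sat}, it remains to show that every coupling $q$ dominates $\nu$ if the formula is unsatisfiable.

\emph{Reduction to flows.} Send the output $(s,s)$ of $q$ to~$s$. If $st$ is an edge, send $(s,t)$ to $t$ with a probability $\rho_{st}$, still to be chosen, and to $s$ otherwise. By~\eqref{eq:inc}, every other output of $q$ occurs in at most one state, and these outputs can supply all missing mass. So it suffices to ensure that the mass $\ell(x;s)$ sent so far to a node $s$ of a state $x$ is at most $1/16$. Define two flows on $x$ by
\[
  f_x(s,t)=q(x;s,t)-q(x;t,s),\qquad g_x(s,t)=\rho_{st}\,q(x;s,t)-\rho_{ts}\,q(x;t,s).
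\]
With sums over the neighbors $t$ of $s$ in~$x$,
\begin{align*}
  \ell(x;s)&=q(x;s,s)+\sum_tq(x;s,t)+\partial g_x(s)\\
  &=q(x;s,s)+\sum_tq(x;t,s)+\partial g_x(s)-\partial f_x(s).
\end{align*}
The first expression is at most $\kappa(x;s)+\partial g_x(s)$. The second is at most $\mu(x;s)+\partial g_x(s)-\partial f_x(s)$. Hence it suffices to achieve
\begin{gather}
  \partial g_x(s)\le(\partial f_x(s))_+\quad\text{for all $x$ and all nodes $s$ of $x$},\label{eq:exc}\\
  \partial g_{J_0}(s_0)\le\partial f_{J_0}(s_0),\qquad\partial g_{J_n}(s_*)\le0.\label{eq:ends}
\end{gather}
We will prescribe $g_x=\varphi_xf_x$ by choosing a \emph{fraction} $\varphi_x\in[0,1]$ for each edge of~$x$. By Lemma~\ref{lem:edge}, suitable probabilities $\rho_{st}$ exist, provided that the two fractions of an edge agree whenever its two flows have the same direction.

\emph{Active wires.} Apply Lemma~\ref{lem:wheel} to the flow $f_x$ on each wheel~$x$. Declare $J_0$ \emph{active}, and then apply the following rules, and no others. A wire that leaves an active junction is active. If track $i$ of a wheel is open and the wire at its in-port $i$ is active, then the wire at its out-port $i+2$ is active. A junction entered by an active wire is active. If $J_n$ were active, then every clause would contain an occurrence all of whose tracks are open. No two of these occurrences could be contradictory, and the formula would be satisfiable. So $J_n$ is not active.

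\emph{Gadgets.} In an active junction, give the fraction $1$ to the edges with forward flow. Give the fraction $0$ to all other edges of junctions. This satisfies~\eqref{eq:ends}. It also satisfies~\eqref{eq:exc}, because $g_x$ is a sum of entire paths of a decomposition of~$f_x$.

In a wheel, call the forward arc of an in-port \emph{hot} if the wire at this port is active. Mark each path of the decomposition from its first hot arc onward, and mark each cycle that contains a hot arc entirely. Let $g_x$ be the weighted sum of the marked parts. Only the end of a path contributes positively to $\partial g_x$, and so~\eqref{eq:exc} holds.

The following statements hold for junctions by definition, and for wheels by the marking rule and Lemma~\ref{lem:wheel}:
\begin{enumerate}
\item[(a)] An in-port with forward flow has fraction $1$ if its wire is active.
\item[(b)] An out-port with forward flow has fraction $0$ if its wire is not active.
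\item[(c)] An in-port with backward flow has fraction~$0$.
\end{enumerate}

\emph{Wires.} Consider an end edge of a wire. If the flows of the wire and of the gadget have the same direction on it, copy the fraction from the gadget. Otherwise, choose the fraction $1$ if the edge is an in-port on which the wire has forward flow, and $0$ in all other cases. If the wire has forward flow on both end edges, then the first has fraction $0$ or the last has fraction~$1$, by (a) and~(b). If it has backward flow on both, then the in-port has fraction~$0$, by~(c). The middle edge receives the fraction of the end edge whose flow runs into it in the same direction, if there is such an edge, and the fraction $0$ otherwise.

With these choices, fractions never decrease along the flow. At a node with inflow $w$ and outflow $w'$, and with fractions $\varphi\le\varphi'$, we get $\varphi w-\varphi'w'\le\varphi\,(w-w')\le(w-w')_+$. At a node with only inflow or only outflow, \eqref{eq:exc} is immediate.

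Finally, a state that consists of a single edge copies the fraction from the other state of this edge, and \eqref{eq:exc} is again immediate. A state that consists of a single node carries no flow. Thus \eqref{eq:exc} and~\eqref{eq:ends} hold, and $q\uge\nu$.
\end{proof}

\end{document}
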